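# Uncomputability with a Constant Gap for Source-Channel Coding with a General Loss and for Noncausal State Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming converses of Jose and Kulkarni apply to point-to-point source-channel coding with any loss function of the source, channel input, channel output and reconstruction. We show that no effective family of converses determines the large blocklength limit for every additive loss, even approximately. There are an absolute constant $c>0$ and an algorithm that turns a Turing machine into a finite memoryless source, a discrete memoryless channel and a $\{0,1\}$-valued loss with the following property. If the machine halts, some code has loss zero. Otherwise every code of every blocklength has average loss at least $c$. The same holds for noncausal state communication, where the encoder knows the channel state and the decoder estimates only that state. This open problem therefore has no computable single-letter solution in general. With Hamming distortion the limit remains uncomputable, with a gap that depends on the instance. The alphabets grow with the machine, and $c$ is very small. The proof shows that every good code for a certain erasure channel encodes a family of permutations. It combines this with a constant-gap permutation problem derived from the undecidability theorem of Bowen, Chapman and Vidick.

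**Index Terms.** Converses, joint source-channel coding, state communication, linear programming relaxation, single-letter characterization, uncomputability.

## I. Introduction

Point-to-point source-channel coding with blocklength $n$ and an additive loss is the optimization problem

$$
\mathrm{SC}_n:\qquad \min_{f,g}\ \frac1n\sum_{i=1}^n \mathbb E\,\kappa(S_i,X_i,Y_i,\widehat S_i)\qquad\text{s.t.}\quad X^n=f(S^n),\quad \widehat S^n=g(Y^n).
$$

The $S_i$ are i.i.d., $Y^n$ is the output of a memoryless channel, and all alphabets are finite. Codes can be concatenated, so $\mathrm{OPT}(\mathrm{SC}_n)$ converges to its infimum over $n$. When $\kappa$ depends only on $(s,\hat s)$, the separation theorem gives the limit. For general $\kappa$ the problem is one of empirical coordination [3], [4].

Jose and Kulkarni [1] relaxed $\mathrm{SC}_n$ to a linear program (LP), extending the channel coding program of Matthews [2]. Its dual yields converses for any $\kappa$, and these are asymptotically tight for several classical criteria. They proposed the method as a step towards a unified theory of converses. They also asked how the combinatorial problem at finite blocklength turns into a smooth characterization in the limit. This paper asks whether such a theory, or such a characterization, can exist for every loss.

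A closely related problem is *noncausal state communication*. Here the channel $P_{Y|X,S}$ depends on $S$, the encoder knows $S^n$ in advance, and the loss is a distortion $d(s,\hat s)$. We write $D_n$ for its optimal value and $D_\infty=\inf_nD_n$ for the limit. The quadratic Gaussian case was solved in [5], a list-size criterion in [6], and the causal case in [7]. Choudhuri, Kim and Mitra [7] single out the general noncausal case as an important open problem, and record the belief that a known single-letter bound is tight.

Uncomputability and undecidability are known elsewhere in information theory. They hold for channels with memory [8], for network coding and entropic representability [9], [10], for quantum capacity [12], and for Gaussian and discrete memoryless networks (see [11] and its references). The problems above are classical and memoryless, with one encoder and one decoder. At blocklength one, discrete team problems of this form are NP-hard [13], but exhaustive search solves them.

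### A. Main Results

We reduce the halting problem to state communication with a uniform state and a $\{0,1\}$-valued distortion. If the machine halts, then $D_n=0$ for some $n$. Otherwise $D_n\ge c$ for all $n$, where $c>0$ does not depend on the machine. The same holds for an associated instance of $\mathrm{SC}_n$ (Theorem VI.1).

Thus no algorithm approximates either limit within $c/3$ on all instances, and no computable blocklength guarantees coming within $c/2$ of the limit. Every effective family of converses fails to give any positive bound on some instance whose limit is at least $c$. The LP of [1] has value zero on all our instances. For Hamming distortion we prove uncomputability with an instance-dependent gap (Theorem VI.4).

These statements concern families of instances with growing alphabets. We do not claim that the limit of an individual instance is an uncomputable number, and we do not estimate $c$.

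### B. The Reduction

The basic component is a *port*. Its input is a block of symbols, one of which the channel erases at random. The decoder must reproduce a state block of the same shape, except for one symbol of its own choice. A parity-check code achieves this. So does uncoded transmission of a state block taken from any letter.

We add channel outputs that leave enough rate only for the uncoded option. The position that the decoder omits in each state block must then be determined by the erasure in a single input block. This matching of blocks defines permutations, and further ports force these permutations to satisfy equations.

Undecidability comes from tailored games [15], [16], a refinement of $\mathrm{MIP}^*=\mathrm{RE}$ [14]. The reduction in [15] rules out approximating the value of a permutation problem to arbitrary precision. A constant $c$ needs more: a fixed number of permutations and a fixed gap. We obtain both by prescribing how some of the permutations act inside each letter.

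### C. Outline

Section II collects the tools, and Section III states the permutation problem. Section IV constructs the channel and its codes. Section V proves the converse, and Section VI draws the consequences. Section VII concludes. Two proofs are deferred to the appendices.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. For a vector $\xi$ and a random set $A$ of indices, $\xi[A]$ denotes $A$ together with the entries indexed by $A$. For matrices, $\operatorname{tr}$ is the normalized trace and $\|M\|^2=\operatorname{tr}(M^*M)$. A PVM is a family of orthogonal projections that sum to the identity.

### B. Tailored games, measurements and expanders

A *tailored game* has finitely many questions and a rational probability distribution on pairs $e=(q,q')$ of questions, called edges. An answer to a question is a binary string, split into *readable* bits and *linear* bits. Each edge has a set $\mathrm{Sat}_e$ of accepted pairs of answers. Once the readable bits of both answers are fixed, the accepted linear bits form an affine subspace or the empty set.

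A *synchronous strategy* assigns to each question a PVM $(P^q_a)_a$ on a common finite-dimensional space. Its value is $\mathbb E_e\sum_{(a,b)\in \mathrm{Sat}_e}\operatorname{tr}(P^q_aP^{q'}_b)$.

A *signed set* is a finite set $\Omega\times\{\pm\}$ with the sign flip $J$. A *signed involution* is an involution that commutes with $J$. It acts as a symmetric orthogonal matrix on the functions that are odd under $J$, and this matrix determines it.

A *ZPC strategy* assigns a signed involution to each answer bit of each question, subject to two conditions. All involutions at the two ends of an edge commute, and the involution of a readable bit sends each point $u$ to $u$ or $Ju$. The joint eigenspaces, with eigenvalue $(-1)^{\rm bit}$, define a synchronous strategy.

**Theorem II.1** ([16, Theorem 1.1]). *There is an algorithm that turns a Turing machine into a tailored game. If the machine halts, the game has a ZPC strategy of value $1$. Otherwise every synchronous strategy has value at most $1/2$.*

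**Theorem II.2** ([17]). *Let positive semidefinite matrices $M_i$ sum to the identity, with $\sum_i\operatorname{tr}(M_i^2)\ge1-\varepsilon$. Then some PVM $(p_i)$ on the same space satisfies $\sum_i\|M_i-p_i\|^2\le9\varepsilon$.*

We also use expanders [18]. There are absolute constants $\Delta,h>0$ such that every finite set has permutations $\lambda_1,\dots,\lambda_\Delta$ with

$$
h\,\mathbb P[\psi(x)\ne\psi(x')]\le\max_t\mathbb P[\psi(\lambda_tx)\ne\psi(x)] \tag{1}
$$

for every function $\psi$, where $x,x'$ are independent and uniform. This is edge expansion applied to the level sets of $\psi$. On suitable arbitrarily large finite groups, the $\lambda_t$ can be taken to be left multiplications. Exhaustive search finds these objects.

### C. Functions of independent variables

Let $a$ be a finitely valued function of independent variables $e_1,\dots,e_M$, and let $\Phi$ be the unit coordinate vector indexed by $a$. Write $\Phi=\sum_{T\subseteq[M]}\Phi_T$ for the Hoeffding decomposition. Put $\mathrm{wt}(T)=\mathbb E|\Phi_T|^2$ and $\mathrm{wt}_2=\sum_{|T|\ge2}\mathrm{wt}(T)$. The weights sum to one. If $\tilde a$ is the value after the variables in $A$ are redrawn independently, then

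$$
\mathbb P[\tilde a\ne a]=\sum_{T\cap A\ne\emptyset}\mathrm{wt}(T). \tag{2}
$$

The next lemma is a version of the Friedgut–Kalai–Naor theorem [19] that is uniform in the alphabets. Its proof is in Appendix B.

**Lemma II.3.** *There is an index $\rho$ such that (2) is at most $5\sqrt{\mathrm{wt}_2}$ whenever $\rho\notin A$.*

## III. A Permutation Problem with a Constant Gap

**Definition III.1.** A *template* is a finite set $K$ of symbols with a set $\mathcal T$ of triples $(g,h,k)$ of distinct symbols. An *instance* consists of:

- a finite set $V$ of *slots*;
- a permutation $\tau_g$ of $V$ for each $g\in K$;
- a nonempty family $\mathcal A_v$ of subsets of $K$ for each $v\in V$.

An *assignment* consists of an integer $n$ and permutations $\pi_g$, $g\in K$, of $U=[n]\times V$. Each $\tau_g$ acts on $U$ through the second factor. A point $u=(i,v)$ is *satisfied* if

1. $\pi_ku=\pi_h\pi_gu$ for every $(g,h,k)\in\mathcal T$, and
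2. there is $C\in\mathcal A_v$ with $\pi_gu=\tau_gu$ for all $g\in C$.

**Theorem III.1.** *There are a fixed template, a constant $\varepsilon_0>0$, and an algorithm that turns a Turing machine into an instance, with the following property. If the machine halts, some assignment satisfies every point. Otherwise every assignment leaves at least a fraction $\varepsilon_0$ of the points unsatisfied.*

The proof is in Appendix A. From now on the template is this fixed one.

## IV. Construction of the Source and the Channel

Let $1/\delta\ge10$ be an integer, to be fixed in Section V. Symbols lie in $\mathbb F=\mathbb F_2^\ell$, with $\ell$ specified below.

### A. Ports

A letter is divided into $|V|$ slots. In slot $v$, the channel input contains a set $C\in\mathcal A_v$ and *wires* $\xi_g,\xi'_g,\zeta_T\in\mathbb F$, for $g\in K$ and $T\in\mathcal T$.

A *port* is a pair $(\alpha,\alpha')$ of expressions in these inputs. Each slot has the $P=4|K|+2|\mathcal T|$ ports below. In (P3), $\xi_g\circ\tau_g$ is the wire $\xi_g$ in slot $\tau_gv$ of the same letter. The last column is used only in Proposition IV.1.

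| Port | Index | $\alpha$ | $\alpha'$ | $\varpi$ |
|---|---|---|---|---|
| (P0) | $g$ | $\xi_g$ | $\xi'_g$ | $\pi_g$ |
| (P1) | $g$ | $\xi_g$ | $\xi'_g$ | $\pi_g$ |
| (P2) | $g$ | $\xi'_g$ | $\xi_g$ | $\pi_g^{-1}$ |
| (P3) | $g$ | $0$ | $\mathbb I\{g\in C\}(\xi'_g+\xi_g\circ\tau_g)$ | id |
| (P4) | $T=(g,h,k)$ | $\xi'_h+\xi_g$ | $\zeta_T+\xi'_g$ | $\pi_g$ |
| (P5) | $T=(g,h,k)$ | $\xi_h+\xi_k$ | $\zeta_T+\xi'_k$ | $\pi_k$ |

The ports (P0) together form *level* $0$. Every other port forms a level by itself, and these levels are numbered $1,2,\dots$ in any order. A port $p$ of level $t$ has width $b_p=b_t$ and length $m_p=m_t$, where

$$
b_t=\delta^{-(t+1)},\qquad m_t=\frac{P+\Lambda_t}{\delta},\qquad \Lambda_t=\sum_{p\text{ of level}<t}m_pb_p. \tag{3}
$$

Choose $\ell$ so that

$$
\delta\ell\ge |K|+\sum_p\log_2m_p. \tag{4}
$$

None of these numbers depends on the instance.

### B. State, channel and distortion

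A *block* for port $p$ has $m_p$ coordinates, indexed by $\mathbb Z_{m_p}$, each in $\mathbb F^{b_p}$.

*State.* Each slot holds a *message* $\mu\in\mathbb F^{P+|K|}$ and one block $s$ for each port. The state is uniformly distributed. We write the sum of the coordinates of $s$ as $(\sigma,\beta)\in\mathbb F\times\mathbb F^{b_p-1}$.

*Input.* Each slot holds $C$, the wires, and one block $w$ for each port. Let $\omega\in\mathbb F$ be the first entry of the sum of the coordinates of $w$.

*Channel.* Independently at each port of each slot, the channel draws $E$ uniformly from $\mathbb Z_{m_p}$. It outputs $E$, all coordinates of $w$ except $w_E$, and

$$
r=\sigma+\alpha,\qquad r'=\omega+\alpha'. \tag{5}
$$

*Distortion.* The reconstruction alphabet is the state alphabet. We set $d(s,\hat s)=0$ if all messages agree and every pair of corresponding blocks differs in at most one coordinate. Otherwise $d(s,\hat s)=1$.

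The *associated instance of $\mathrm{SC}_n$* has a channel that does not see the source. Its input is a pair $(s',x)$, its channel law is $P_{Y|X,S}(\cdot\,|x,s')$, and its loss is

$$
\kappa=\max\{\mathbb I\{s'\ne s\},\,d(s,\hat s)\}.
$$

Sending $s'=s$ shows that $\mathrm{OPT}(\mathrm{SC}_n)\le D_n$.

At blocklength $n$, the slots of all letters form the set $U=[n]\times V$. A *site* is a pair $j=(u,p)$ of a point of $U$ and a port.

### C. Codes from permutations

**Proposition IV.1.** *If an assignment on $[n]\times V$ satisfies every point, then $D_n=0$.*

*Proof.* Write the message at $u$ as $((\mu_p(u))_p,(\bar\mu_g(u))_{g\in K})$. Let $C(u)$ witness that $u$ is satisfied. Let $\sigma_g(u)$ be the value of $\sigma$ at the level-$0$ port $g$ of $u$. The encoder sets

$$
\xi_g(u)=\sigma_g(u)+\bar\mu_g(u),\qquad \xi'_g(u)=\xi_g(\pi_gu),\qquad \zeta_T(u)=\xi_h(\pi_ku),
$$

where $T=(g,h,k)$. With $\varpi_p$ as in the table, every port then satisfies $\alpha'_p(u)=\alpha_p(\varpi_pu)$. For (P4) this uses $\pi_k=\pi_h\pi_g$.

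As the input block at $(u,p)$, the encoder sends the state block of $(\varpi_pu,p)$, with $\mu_p(u)$ added to the first entry of coordinate $0$. By (5),

$$
r'_p(u)+r_p(\varpi_pu)=\mu_p(u),
$$

and the output $r$ at the level-$0$ port $g$ equals $\bar\mu_g(u)$. So the decoder learns every message. It removes the added symbols and obtains all but one coordinate of every state block. ∎

## V. Lower Bounds on Codes of Arbitrary Blocklength

We allow the decoder a little side information, which will be needed for Hamming distortion.

**Theorem V.1.** *There are absolute constants $\delta$ and $c>0$, with $c$ rational, for which the following holds. Suppose that every assignment leaves at least a fraction $\varepsilon_0$ of the points unsatisfied. Let $n\ge1$ and $Z\subseteq[n]$. Then every code for $\mathrm{SC}_n$ has average loss at least $c-|Z|/n$, even if its decoder is also given $(S_i)_{i\in Z}$.*

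Let $d_1$ be the number of $\mathbb F$-symbols in one slot of the source and the input $(s',x)$ together, and put $c=\delta/d_1$. Throughout this section we fix a code with average loss below $c-|Z|/n$ and construct a nearly satisfying assignment from it. Randomization does not lower an expected loss, so the code is deterministic.

Put $N=n|V|$ and take logarithms to the base $|\mathbb F|$. The symbol $o(N)$ denotes a quantity of absolute value at most $\epsilon(\delta)N$, where $\epsilon(\delta)\to0$ as $\delta\to0$. The function $\epsilon$ depends only on the template. In particular it does not depend on $n$, $V$ or the code.

### A. The augmented observation

A *pattern* selects one coordinate at each site. The erasures $E=(E_j)$ form a uniform pattern independent of $S=S^n$. We call a random pattern, a random set of sites or points, or the family $(C(u))_u$ a *tag*. By (4), a tag has entropy at most $\delta N$.

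Call a letter *bad* if it lies in $Z$ or incurs loss $1$. At a site $j$ of a letter that is not bad, let $a_j$ be the coordinate where the blocks of $S$ and $\widehat S$ differ. Set $a_j=0$ if there is no such coordinate or if the letter is bad.

Let $S_{\setminus a}$ consist of all messages and all state coordinates other than those selected by $a$. It has $d_0N$ symbols, where

$$
d_0=P+|K|+\sum_p(m_p-1)b_p.
$$

Likewise let $W_{\setminus E}$ consist of the unerased coordinates of the input blocks.

Let $\Xi$ consist of $E$, $a$, $(C(u))_u$, the set of bad letters, and the source and input symbols of the bad letters. The expected number of bad letters is at most $cn$, so $H(\Xi)\le5\delta N$. Define

$$
O=(\Xi,\,W_{\setminus E},\,r,\,r'),
$$

where $r$ is computed from the true state $S$. Then $O$ is a function of $(S,E)$. It determines everything the decoder sees, hence $\widehat S$, and hence $S_{\setminus a}$. Counting symbols gives

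$$
H(O)\le(d_0+P-|K|+5\delta)N. \tag{6}
$$

We shall compare $E$ with patterns $\tilde E$ such that $(S,\tilde E)$ has the same law as $(S,E)$. We write $\tilde a,\tilde\Xi,\tilde O$ for the corresponding functions of $(S,\tilde E)$, and put

$$
B=\{j:\ a_j\ne\tilde a_j\}.
$$

The width of site $j$ is $b_j$. The vectors $\sigma$ and $\beta$ range over all sites.

**Lemma V.2.** *The following inequalities hold:*

$$
H(O\mid a,S_{\setminus a})\le PN, \tag{7}
$$

$$
H(\sigma\mid O,\beta)\ge(|K|-5\delta)N, \tag{8}
$$

$$
\mathbb E\sum_{j\in B}b_j\le\mathbb E\sum_{j:\,E_j\ne\tilde E_j}b_j+PN. \tag{9}
$$

*Proof.* We have $H(S)=(d_0+\sum_pb_p)N$. The state is determined by $(a,S_{\setminus a})$ and $N\sum_pb_p$ further symbols, so $H(a,S_{\setminus a})\ge d_0N$. Since $(a,S_{\setminus a})$ is a function of $O$, (6) gives (7).

The state is also determined by $(O,\beta,\sigma)$, and $\beta$ has $(\sum_pb_p-P)N$ symbols. With (6), this gives (8).

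The pair $(O,\tilde O)$ determines the whole state block at each site of $B$. The same count therefore gives

$$
H(O,\tilde O)\ge d_0N+\mathbb E\sum_{j\in B}b_j.
$$

On the other hand, $r$ and $r'$ do not depend on the pattern. So $\tilde O$ is determined by $O$, $\tilde\Xi$ and the coordinates $w_{j,E_j}$ at the sites where $E_j\neq\tilde E_j$. Hence

$$
H(O,\tilde O)\le H(O)+5\delta N+\mathbb E\sum_{j:\,E_j\ne\tilde E_j}b_j.
$$

Now use (6) and $10\delta\le|K|$. ∎

### B. What a port enforces

Write $H_*(\cdot)=H(\cdot\mid O,\beta)$, and write $F\preceq G$ if $H_*(F\mid G)=o(N)$. This relation is transitive, and tags may be added to or removed from either side. We use these rules only a bounded number of times. Let $I_t$ be the set of sites of level $t$.

**Lemma V.3.** *Let $A\subseteq I_t$ be a function of $S$ and of the erasures outside level $t$. Obtain $\tilde E$ from $E$ by redrawing the entries in $A$ independently. Then*

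$$
\omega[A]\preceq\sigma[B\cap I_t].
$$

*Proof.* Let $\Psi$ consist of $A,\tilde E,\tilde a$, the messages, and the part of $S_{\setminus\tilde a}$ on levels $t$ and higher. It is a function of $(S,\tilde E)$. The omitted levels contain at most $\Lambda_tN$ symbols. So (7), applied to $\tilde E$, gives

$$
H(W_{\setminus\tilde E}\mid\Psi)\le(P+\Lambda_t)N. \tag{10}
$$

For $h\in\mathbb Z_{m_t}$ put

$$
L_h=(w_{j,E_j+h}:\ j\in A,\ E_j+h\ne\tilde E_j).
$$

Given $(\Psi,E)$, all the $L_h$ are functions of $W_{\setminus\tilde E}$. The chain rule and (10) yield

$$
\sum_hH\big(L_h\mid (L_{h'})_{h'\ne h},\Psi,E\big)\le(P+\Lambda_t)N.
$$

Given $(S,\tilde E)$, the entries of $E$ in $A$ are independent and uniform. Adding a constant to all of them preserves the joint law and shifts the index $h$. So the $m_t$ terms are equal, and by (3) each is at most $\delta N$.

The pair $(O,\Psi)$ determines $E$ and every $L_h$ with $h\ne0$. Hence $H(L_0\mid O,\Psi)\le\delta N$. Together with $L_0$, this pair determines $\omega_j$ for each $j\in A$ with $E_j\ne\tilde E_j$. The expected number of other sites in $A$ is at most $PN/m_t\le\delta N$. Thus $\omega[A]\preceq\Psi$.

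It remains to recover $\Psi$. At a site outside $B$, the required coordinates are in $S_{\setminus a}$. At a site $j\in B$, the sum $(\sigma_j,\beta_j)$ supplies the one missing coordinate. Therefore

$$
\Psi\preceq\sigma\Big[B\cap\bigcup_{t'\ge t}I_{t'}\Big].
$$

By (9), the expected number of sites of $B$ above level $t$ is at most $(b_t+1)PN/b_{t+1}\le2P\delta N$. These sites may be dropped. ∎

We now regard $\alpha_p,\alpha'_p$ and the wires as vectors indexed by $U$. Put $\xi=(\xi_g)_g$ and $\xi'=(\xi'_g)_g$, both indexed by $I_0=U\times K$.

**Lemma V.4.** *Every port of positive level satisfies $\alpha'_p\preceq\alpha_p$. Moreover, for every random $A\subseteq I_0$,*

$$
H_*(\xi[A])=\mathbb E|A|+o(N),\qquad H_*(\xi'[A])=\mathbb E|A|+o(N). \tag{11}
$$

*Proof.* Take $A=I_t$ in Lemma V.3. By (5), the observation $O$ contains $\sigma+\alpha$ and $\omega+\alpha'$. This gives the first claim.

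Ports (P1) and (P4) now show that all wires are $\preceq\xi$. Hence $\sigma\preceq\xi$, and (8) gives $H_*(\xi)\ge|I_0|-o(N)$. Ports (P2) give $\xi\preceq\xi'$, so the same bound holds for $\xi'$.

Counting symbols gives the upper bounds in (11). The lower bounds follow by applying the upper bounds to the complement of $A$. ∎

### C. Recovering the permutations

Let $\Theta$ consist of $S$ and the erasures outside level $0$.

**Lemma V.5.** *There are permutations $\pi_g$ of $U$, which are functions of $\Theta$, such that every $A\subseteq U$ that is a function of $\Theta$ satisfies*

$$
\xi'_g[A]\preceq\xi_g[\pi_gA]\preceq\xi'_g[A]. \tag{12}
$$

*Proof.* Given $\Theta$, each $a_j$ with $j\in I_0$ is a function of the independent erasures on level $0$. Let $\mathrm{wt}^j$ denote its weights, as in Section II-C.

First redraw all of level $0$. Lemma V.3 gives $\xi'\preceq\xi[B\cap I_0]$, so $\mathbb E|B\cap I_0|\ge|I_0|-o(N)$ by (11). By (2), this says that

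$$
\sum_j\mathbb E\,\mathrm{wt}^j(\emptyset)=o(N).
$$

Next redraw each erasure on level $0$ independently with probability $1/2$. By (9), $\mathbb E|B\cap I_0|\le|I_0|/2+P\delta N$. By (2),

$$
\mathbb P[j\in B\mid\Theta]=\sum_T\mathrm{wt}^j(T)(1-2^{-|T|})\ge\frac{1-\mathrm{wt}^j(\emptyset)}2+\frac{\mathrm{wt}^j_2}4.
$$

Hence $\sum_j\mathbb E\,\mathrm{wt}^j_2=o(N)$. The Cauchy–Schwarz inequality gives $\sum_j\mathbb E\sqrt{\mathrm{wt}_2^j}=o(N)$.

Lemma II.3 now provides a map $\rho:I_0\to I_0$, which is a function of $\Theta$. When a set $A\subseteq I_0$ determined by $\Theta$ is redrawn, the expected number of sites of $B\cap I_0$ outside $\rho^{-1}A$ is $o(N)$. Lemma V.3 therefore gives

$$
\xi'[A]\preceq\xi[\rho^{-1}A]. \tag{13}
$$

For $g\in K$, let $A_g=\{u:(u,g)\notin\rho(U\times\{g\})\}$. By (13), $\xi'_g[A_g]\preceq(\xi_h)_{h\ne g}$. Since $\xi_g\preceq\xi'_g$, it follows that

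$$
\xi\preceq\big((\xi_h)_{h\ne g},\ \xi'_g[U\setminus A_g]\big).
$$

Thus $\mathbb E|A_g|=o(N)$ by (11).

Choose a permutation $\pi_g$ with $\rho(\pi_gu,g)=(u,g)$ for all $u\notin A_g$. This is possible because distinct sites have disjoint preimages. For $A\subseteq U$, the set $\rho^{-1}(A\times\{g\})$ lies in the union of $\pi_gA\times\{g\}$ and the sets $\pi_hA_h\times\{h\}$, $h\in K$. The latter have expected size $o(N)$, so (13) gives the first relation in (12).

By (11), both sides of that relation have entropy $\mathbb E|A|+o(N)$. This gives the second relation. ∎

### D. Proof of Theorem V.1

We use the following observation. If permutations $\psi,\psi'$ disagree at every point of a set, then the set has a subset $A$ of at least one third its size with $\psi A\cap\psi'A=\emptyset$. To see this, properly color the nontrivial cycles of $\psi^{-1}\psi'$ with three colors.

*Condition 2 of Definition III.1.* Fix $g$, and consider the points with $g\in C(u)$ and $\pi_gu\ne\tau_gu$. Choose $A$ among them as above, with $\pi_gA\cap\tau_gA=\emptyset$. This set is a function of $\Theta$. By (12) and port (P3),

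$$
\xi_g[\pi_gA]\preceq\xi'_g[A]\preceq\xi_g[\tau_gA]\preceq\xi_g[U\setminus\pi_gA].
$$

So $\xi_g\preceq\xi_g[U\setminus\pi_gA]$, and (11) gives $\mathbb E|A|=o(N)$.

*Condition 1.* Fix $(g,h,k)\in\mathcal T$. Among the points where $\pi_k$ and $\pi_h\pi_g$ disagree, choose $A$ with $\pi_kA\cap\pi_h\pi_gA=\emptyset$. Put

$$
G=\big(\xi'_h+\xi_g,\ \ \xi_h+\xi_k,\ \ \xi_h[U\setminus\pi_kA]\big).
$$

Ports (P4) and (P5) give $\xi'_g+\xi'_k\preceq G$. Using (12) and these three sums, we find in turn that each of

$$
\xi_h[\pi_h\pi_gA],\quad \xi'_h[\pi_gA],\quad \xi_g[\pi_gA],\quad \xi'_g[A],\quad \xi'_k[A],\quad \xi_k[\pi_kA],\quad \xi_h[\pi_kA]
$$

is $\preceq G$. Thus $\xi_h\preceq G$. It follows that $\xi_k\preceq G$, that $\xi'_h\preceq G$ by (P1), and then that $\xi_g\preceq G$. The three symbols are distinct, so (11) yields

$$
3N-o(N)\le H_*(G)\le3N-\mathbb E|A|+o(N).
$$

Again $\mathbb E|A|=o(N)$.

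The random assignment $(\pi_g)$ thus leaves $o(N)$ points unsatisfied in expectation. Fix $\delta$ so that this bound is below $\varepsilon_0N$. Some realization then contradicts the hypothesis. ∎

*Remark V.1 (Origin of the triple ports).* Ports (P4) and (P5) adapt the encoding of group relations by Dowling geometries, which is used for entropy functions in [10]. Lemma V.5 is what turns those entropy relations into statements about actual permutations.

## VI. Uncomputability and the LP Relaxation

Theorem III.1, Proposition IV.1 and Theorem V.1 with $Z=\emptyset$ give the main result.

**Theorem VI.1.** *There are an absolute constant $c>0$ and an algorithm that turns a Turing machine into a noncausal state communication problem. The problem has finite alphabets, a uniform state, rational transition probabilities and a $\{0,1\}$-valued distortion. Together with its associated instance of $\mathrm{SC}_n$, it has the following properties.*

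1. *If the machine halts, then $\mathrm{OPT}(\mathrm{SC}_n)=D_n=0$ for some $n$.*
2. *Otherwise $c\le\mathrm{OPT}(\mathrm{SC}_n)\le D_n$ for every $n$.*

**Corollary VI.2.** *Consider finite instances with rational data and losses in $\{0,1\}$. The following hold for $D_\infty$, and likewise for $\lim_n\mathrm{OPT}(\mathrm{SC}_n)$.*

1. *No algorithm approximates the limit within $c/3$ on all instances.*
2. *No algorithm finds, for every instance, a blocklength whose optimal value is within $c/2$ of the limit.*
3. *Suppose that an algorithm, given an instance, enumerates valid rational lower bounds on its limit. Then on some instance with limit at least $c$, none of the enumerated bounds is positive.*

*Proof.* An algorithm as in 1 would decide halting. So would an algorithm as in 2, followed by exhaustive search at that blocklength. If 3 failed, the machines that do not halt could be enumerated. ∎

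*Remark VI.1 (Single-letter formulas).* Consider a formula that minimizes an expected distortion over distributions on alphabets of computable size, subject to finitely many non-strict inequalities between information quantities. Successively finer grids enumerate lower bounds that converge to its value. By part 3, no such formula equals $D_\infty$ in general, even if it uses a computable number of letters.

### A. The linear program

The LP of [1] minimizes the expected loss over kernels $Q(x,\hat s|s,y)$ whose $x$-marginal does not depend on $y$ and whose $\hat s$-marginal does not depend on $s$. Its remaining inequality constraint holds for every such kernel.

**Proposition VI.3.** *On every instance of $\mathrm{SC}_n$ from Section IV, the LP has value zero. Its gap is therefore at least $c$ at every blocklength when the machine does not halt.*

*Proof.* We use a kernel of Popescu–Rohrlich type [25]. It suffices to treat $n=1$ and take products.

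Let the input have $s'=s$, fixed sets $C$, and uniform wires and blocks. Let $\psi(y)$ consist of the unerased coordinates, all outputs $r'$, and the outputs $r$ on level $0$. It has $d_0|V|$ symbols. Let $y(x,e)$ be the output for input $x$ and pattern $e$. For fixed $s$ and $e$, the vector $\psi(y(X,e))$ is uniform.

Given $s$ and an output $y$ with pattern $e$, put $0$ in coordinate $0$ of every block of $\hat s$. Set the other $d_0|V|$ symbols of $\hat s$ equal to those of $s$ plus $\psi(y)+\psi(y(X,e))$. The law of $\hat s$ does not depend on $s$, and the law of $X$ does not depend on $y$. When $y$ is the channel output, $y=y(X,e)$ and the loss is zero. ∎

### B. Hamming distortion

**Theorem VI.4.** *There is an algorithm that turns a Turing machine into rationals $D^-<D^+$ and a finite noncausal state communication problem with rational data, a uniform state and Hamming distortion. If the machine halts, then $D_\infty\le D^-$. Otherwise $D_\infty\ge D^+$.*

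*Proof.* Start from Theorem VI.1, with $M$ states and output alphabet $\mathcal Y$. Append to the state an independent uniform $R\in[L]$.

Each letter is *queried* independently with probability $\eta=c/2$. For a queried letter the channel draws a uniform pair $\{s,s'\}$ with $d(s,s')=1$. It additionally outputs $R$ and this pair, and it outputs $S$ unless $S\in\{s,s'\}$.

Suppose that the machine halts. The decoder of Proposition IV.1 confines each $S_i$ to a set on which $d$ vanishes for all pairs. Such a set contains at most one of $s,s'$. So every queried letter is recovered, and $D_\infty\le D^-:=1-\eta$.

Suppose that the machine does not halt, and let $Z$ be the set of queried letters. Given $S^n$ and the query outputs, the $R_i$ with $i\notin Z$ are independent and uniform. By Fano's inequality, the expected number of letters outside $Z$ that are recovered is at most $n\log(2|\mathcal Y|)/\log L$.

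For letter $i$, let $\mathsf p$ be the posterior law of $S_i$ given $R^n$, the original outputs $Y^n$, and the other queries together with their states. Put

$$
\theta_i=\max_{d(s,s')=1}\min\{\mathsf p(s),\mathsf p(s')\}.
$$

If $i$ is queried, any decoder errs with conditional probability at least $\theta_i/M^2$.

Any two states with $\mathsf p>\theta_i$ have distortion zero. So a most likely state has conditional expected distortion at most $M\theta_i$. Apply Theorem V.1 with $R^n$ and the queries fixed, and then average. This gives

$$
\frac1n\sum_iM\,\mathbb E\theta_i\ge c-\eta=\frac c2.
$$

The expected fraction of recovered letters is therefore at most

$$
\eta\Big(1-\frac{c}{2M^3}\Big)+\frac{\log(2|\mathcal Y|)}{\log L}.
$$

Choose $L$ so that the last term is at most $\eta c/(4M^3)$, and take $D^+=1-\eta+\eta c/(4M^3)$. ∎

## VII. Conclusion

For a general additive loss, the limit of memoryless point-to-point source-channel coding cannot be approximated within a certain absolute constant. This is already so when the decoder only estimates a channel state known to the encoder. The gap of the LP relaxation on such problems cannot be removed by passing to any other effective family of converses.

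Three questions remain open here: the best value of $c$, a constant gap for Hamming distortion, and uncomputability for fixed alphabets.

## Appendix A: Proof of Theorem III.1

The first step uses linearity and long-code tests [20], [21]. Related answer reductions for entangled games appear in [22]. We restrict the code so that it can be realized by permutations. The second step uses expander replacement [23] and a labeling idea akin to [24]. All implied constants are absolute.

### Step 1: Constraints on ten variables

Take the game of Theorem II.1. Call an $\mathbb F_2$-valued function of an answer, or of a pair of answers, *controlled* if it is affine in the linear bits for each value of the readable bits. Define three vector spaces:

- $\mathcal L_q$ consists of the controlled functions of an answer to $q$.
- $\mathcal L_e$ consists of the restrictions to $\mathrm{Sat}_e$ of controlled functions of a pair.
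- $\mathcal R_e\subseteq\mathcal L_e$ consists of the restrictions of functions of the readable bits alone.

For $e=(q,q')$, we view members of $\mathcal L_q$ and $\mathcal L_{q'}$ as functions of the first and second answer, respectively.

Introduce variables $\phi_e(F)$ for $F\in\mathcal L_e$ and $\phi_q(F)$ for $F\in\mathcal L_q$. Their values are signed involutions of a common signed set.

To draw a constraint, draw an edge $e=(q,q')$. Then draw $F,G\in\mathcal L_e$, $f\in\mathcal R_e$, $F_q\in\mathcal L_q$ and $F_{q'}\in\mathcal L_{q'}$ uniformly and independently. Write $\langle H\rangle=\phi_e(G)\phi_e(G+H)$. The constraint holds at a point $u$ if

$$
\langle F\rangle u=\phi_e(F)u,\quad \langle1\rangle u=Ju,\quad \langle F_q\rangle u=\phi_q(F_q)u,\quad \langle F_{q'}\rangle u=\phi_{q'}(F_{q'})u, \tag{14}
$$

and

$$
\big(\langle f\rangle u=u\ \text{ and }\ \langle fF\rangle u=u\big)\quad\text{or}\quad\big(\langle f\rangle u=Ju\ \text{ and }\ \langle fF\rangle u=\langle F\rangle u\big). \tag{15}
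$$

It involves ten variables, possibly repeated. By repeating constraints, we make their distribution uniform on a finite list $\mathcal C$.

**Lemma A.1.** *If the machine halts, some values of the variables satisfy every constraint at every point. Otherwise all values violate at least a fraction $\varepsilon_1$ of the pairs of a constraint and a point, where $\varepsilon_1>0$ is absolute.*

*Proof.* Suppose that the machine halts, and take a perfect ZPC strategy. For an edge $e$, let $\mathsf r(u)$ record which of its readable involutions send $u$ to $Ju$. This string is preserved by $J$ and by all involutions of the edge, since they commute.

Write a controlled function as $F=f_0(\mathsf r)+\sum_if_i(\mathsf r)l_i$, where the $l_i$ are the linear bits, with involutions $\phi_i$. Define

$$
\phi_e(F)u=J^{f_0(\mathsf r(u))}\prod_i\phi_i^{f_i(\mathsf r(u))}u.
$$

This is a signed involution, and $F\mapsto\phi_e(F)$ is a homomorphism. Its matrix is $\sum_{a,b}(-1)^{F(a,b)}P^q_aP^{q'}_b$. The strategy is perfect, so this matrix depends only on the restriction of $F$ to $\mathrm{Sat}_e$. Define $\phi_q$ by the same formula. Then $\langle H\rangle=\phi_e(H)$, and (14) and (15) hold.

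Conversely, take any values of the variables and identify them with their matrices, so that $J=-I$. Let $\varepsilon_e$ be the violated fraction given the edge $e$. An identity between bounded matrices that holds on all but a fraction $\varepsilon$ of the basis vectors holds up to $O(\varepsilon)$ in squared norm.

*Linearity.* For linear functionals $\chi:\mathcal L_e\to\mathbb F_2$, put $M_\chi=\mathbb E_F(-1)^{\chi(F)}\phi_e(F)$. These matrices are symmetric, and $\sum_\chi M_\chi^2=I$ by Parseval's identity. The first condition in (14) gives

$$
\sum_\chi\operatorname{tr}(M_\chi^3)=\mathbb E\operatorname{tr}\big(\phi_e(F)\langle F\rangle\big)\ge1-2\varepsilon_e.
$$

By Cauchy–Schwarz, $\sum_\chi\operatorname{tr}(M_\chi^4)\ge1-4\varepsilon_e$. Also

$$
\sum_\chi\|M_\chi-M_\chi^2\|^2\le2\sum_\chi\operatorname{tr}(M_\chi^2-M_\chi^3)\le4\varepsilon_e.
$$

Theorem II.2, applied to $(M_\chi^2)$, now gives a PVM $(p_\chi)$ with $\sum_\chi\|M_\chi-p_\chi\|^2=O(\varepsilon_e)$.

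Put $\mathsf U(F)=\sum_\chi(-1)^{\chi(F)}p_\chi$. This is a representation of $\mathcal L_e$, and $\mathbb E_F\|\phi_e(F)-\mathsf U(F)\|^2=O(\varepsilon_e)$. Since $G$ and $G+H$ are both uniform,

$$
\mathbb E_G\|\langle H\rangle-\mathsf U(H)\|^2=O(\varepsilon_e)\qquad\text{for every }H\in\mathcal L_e. \tag{16}
$$

*Accepted answers.* By (14)–(16), the two identities

$$
\mathsf U(1)=-I,\qquad \mathsf U(fF)=\frac{I+\mathsf U(f)}2+\mathsf U(F)\frac{I-\mathsf U(f)}2
$$

hold up to $O(\varepsilon_e)$ in mean squared norm. On the range of $p_\chi$ they say that $\chi(1)=1$ and $\chi(fF)=\chi(f)\chi(F)$.

A nonzero bilinear form over $\mathbb F_2$ is nonzero on at least a quarter of all pairs. So, apart from projections of total trace $O(\varepsilon_e)$, the functional $\chi$ satisfies both equations for all $f$ and $F$.

Such a $\chi$ is evaluation at a point of $\mathrm{Sat}_e$. Indeed, the indicators $1_{\mathsf r}$ of the readable strings sum to $1$, so $\chi(1_{\mathsf r})=1$ for some $\mathsf r$. Then $\chi(F)=\chi(1_{\mathsf r}F)$ is a linear functional of the restriction of $F$ to the affine space of accepted pairs with readable bits $\mathsf r$. It takes the value $1$ on the constant $1$, so it is an evaluation.

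Assign the remaining $\chi$ to an arbitrary pair of answers. This gives a PVM $(p^e_{ab})$ whose accepted outcomes have total trace $1-O(\varepsilon_e)$. Its first marginal $(p^e_a)$ satisfies

$$
\mathbb E_{F_q}\Big\|\phi_q(F_q)-\sum_a(-1)^{F_q(a)}p^e_a\Big\|^2=O(\varepsilon_e), \tag{17}
$$

by (14) and (16). The same holds for the second marginal $(p^e_b)$.

*A strategy.* For each $q$, choose an edge at $q$ with the least $\varepsilon_e$, and let $(P^q_a)$ be its marginal at $q$. A uniform $F_q$ separates two distinct answers with probability $1/2$. So (17) and Parseval's identity give $\sum_a\|P^q_a-p^e_a\|^2=O(\varepsilon_e)$ for every edge at $q$.

The triangle inequality then gives

$$
\sum_{a,b}\|P^q_aP^{q'}_b-p^e_{ab}\|^2=O(\varepsilon_e).
$$

Since $\operatorname{tr}(P^q_aP^{q'}_b)=\|P^q_aP^{q'}_b\|^2$, the strategy has value at least $1-O(\sqrt{\mathbb E\varepsilon_e})$. If the machine does not halt, this value is at most $1/2$, which bounds $\mathbb E\varepsilon_e$ below. ∎

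### Step 2: A fixed template

Let $\mathcal O=\mathcal C\times\mathbb Z_{10}$ be the set of occurrences of variables in constraints. The occurrences of one variable form its *cloud*.

Choose a finite group $\Gamma$ with left multiplications satisfying (1). Choose also labels $\mathsf b:\mathcal O\times\Gamma\to\{0,1\}$ such that

$$
\mathbb P_{\nu\in\Gamma}[\mathsf b(o,\nu)\ne\mathsf b(o',\nu\gamma)]\ge\tfrac14\qquad\text{for all }o\ne o'\text{ and }\gamma\in\Gamma. \tag{18}
$$

When $\Gamma$ is large, random labels have this property by Hoeffding's inequality and a union bound. So a search finds them.

Put $V=\mathcal O\times\Gamma\times\{\pm\}$, and prescribe the following permutations of $V$:

- $J$ flips the sign.
- $J_{\mathsf b}$ flips the sign exactly where $\mathsf b=1$.
- $\varrho$ adds one to the position in $\mathbb Z_{10}$.
- $\lambda_1,\dots,\lambda_\Delta$ are the left multiplications on $\Gamma$.
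- $\lambda'_1,\dots,\lambda'_\Delta$ act on $\mathcal O$, preserve every cloud, and satisfy (1) on each cloud.

There is one unknown permutation $\pi$ of $[n]\times V$. At every point we require that $\pi^2$ fix the point, and that $\pi$ commute there with $J$, $J_{\mathsf b}$ and all $\lambda_t,\lambda'_t$. At points of position $0$ we also require (14) and (15), with the variable in position $t$ replaced by $\varrho^{-t}\pi\varrho^t$.

These requirements are conjunctions and disjunctions of statements that a word fixes the point. The words come from a list that does not depend on the machine. To put them in the form of Definition III.1, introduce symbols for $\pi$, for the prescribed permutations, for the identity, and for every inverse and partial product needed. Tie them together by triples, using a copy of a symbol when a triple would repeat one. A copy $g'$ of $g$ is tied to it by $(g,\mathrm{id},g')$.

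For a prescribed symbol $g$, including the identity, let $\tau_g$ be its permutation and put $g$ in every member of $\mathcal A_v$. For the other symbols let $\tau_g$ be the identity, and let $\mathcal A_v$ express the requirements at $v$.

A permutation $\pi$ that meets all requirements gives a perfect assignment. Conversely, suppose that an assignment fails on a fraction $\varepsilon$ of the points. Induction along the triples shows that each symbol agrees with its word outside a fraction $O(\varepsilon)$. So $\pi$ meets the requirements outside a fraction $O(\varepsilon)$.

*If the machine halts,* take the involutions of Lemma A.1 on $[n]\times\{\pm\}$. Let $\pi$ preserve $o$ and $\nu$, and act on the remaining coordinates by the involution of the variable occurring at $o$. All requirements hold.

*If the machine does not halt,* suppose that $\pi$ fails on a fraction $\varepsilon$ of the points. Fix $(i,o,\pm)$, write $\pi(i,o,\nu,\pm)=(i',o',\nu',\pm')$, and put

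$$
\psi(\nu)=(i',o',\nu^{-1}\nu',\pm').
$$

Commutation with $\lambda_t$ says that $\psi(\lambda_t\nu)=\psi(\nu)$. By (1), $\psi$ equals a constant $(i^*,o^*,\gamma,\pm^*)$ outside a set whose density is at most a constant times the density of failures in this copy of $\Gamma$.

Commutation with $J_{\mathsf b}$ at a point implies that $\pi$ preserves its label. So if $o^*\ne o$, then (18) forces a constant density of failures in this copy. Hence $\pi$ preserves $o$ outside a fraction $O(\varepsilon)$ of the points.

Changing a permutation on a fraction $O(\varepsilon)$ of the points changes each word of bounded length on a fraction $O(\varepsilon)$. We may therefore assume that $\pi$ preserves $o$ exactly. It is then given by permutations $\phi_o$ of the signed set $[n]\times\Gamma\times\{\pm\}$.

Commutation with $\lambda'_t$ says that $\phi_{\lambda'_to}u=\phi_ou$. Apply (1) in each cloud and for each $u$, and choose the best representative of each cloud. At a further cost $O(\varepsilon)$, we may assume that $\phi_o$ depends only on the variable occurring at $o$.

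Finally, for each variable $\phi$, consider the points $u$ with

$$
\phi^2u=u,\qquad \phi^2Ju=Ju,\qquad \phi Ju=J\phi u.
$$

They form a set invariant under $\phi$ and $J$. Replace $\phi$ by the identity outside this set, again at a total cost $O(\varepsilon)$.

The variables are now signed involutions that violate only a fraction $O(\varepsilon)$ of the pairs of a constraint and a point. Lemma A.1 bounds $\varepsilon$ below by an absolute constant. ∎

## Appendix B: Proof of Lemma II.3

Split the variables into two sets $I$ and $I'$. Let $F$ and $G$ be the conditional expectations of $\Phi$ given these two sets. They are independent probability vectors. Write $F_a,G_a$ for their entries at the realized value $a$. Then

$$
\mathbb EF_a=\mathbb E|F|^2=\sum_{T\subseteq I}\mathrm{wt}(T),\qquad \mathbb E(F_aG_a)\le\mathbb E\langle F,G\rangle=\mathrm{wt}(\emptyset),
$$

and similarly for $\mathbb EG_a$. Hence $\mathbb E(1-F_a)(1-G_a)$ is at most the weight of the sets meeting both $I$ and $I'$. This weight is at most $\mathrm{wt}_2$. By independence,

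$$
\mathbb E(1-|F|_\infty)\cdot\mathbb E(1-|G|_\infty)\le\mathrm{wt}_2.
$$

If the first factor is at most $\sqrt{\mathrm{wt}_2}$, then $\mathbb E|F|^2\ge1-2\sqrt{\mathrm{wt}_2}$, and symmetrically for the second. So in every split, the singletons on one side have total weight at most $2\sqrt{\mathrm{wt}_2}$.

Let $\rho$ be the first index at which the cumulative singleton weight exceeds $2\sqrt{\mathrm{wt}_2}$, or any index if there is none. The singletons before $\rho$ have weight at most $2\sqrt{\mathrm{wt}_2}$. Splitting just after $\rho$ gives the same bound for those after $\rho$. For $\rho\notin A$, the sum (2) is therefore at most $4\sqrt{\mathrm{wt}_2}+\mathrm{wt}_2\le5\sqrt{\mathrm{wt}_2}$. ∎
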